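# Quadratic growth of augmented Lagrangians with general augmenting functions and second-order sufficient optimality conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fernández characterized the quadratic growth of the classical and of the sharp augmented Lagrangian of a nonlinear program by two second-order conditions. We find the corresponding condition for every augmenting function $\omega(\|p\|)$ with $\omega$ nondecreasing and vanishing only at zero, under a mild requirement for large $p$. The problems are finite dimensional, the data are $C^2$, and the constraint sets are convex, parabolically derivable and parabolically regular. No constraint qualification is assumed. If $\liminf_{t\downarrow0}\omega(t)/t$ is finite, quadratic growth is equivalent to one of three second-order conditions. If it is infinite, Lagrange multipliers need not exist, and the appropriate condition is Fritz John second-order sufficiency together with a decay rate for the KKT residual. This is the weakest sufficient condition that involves only derivatives up to order two, and it is also necessary for almost every value of the second derivatives. For smoother cone reducible problems whose multipliers satisfy a Hölder error bound, it is necessary without exception above an explicit and optimal exponent. We also characterize quadratic growth for finite convex augmenting functions that dominate a multiple of $\|p\|^2$ near the origin.

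**KEYWORDS**

Augmented Lagrangian; augmenting function; quadratic growth; second-order sufficient optimality condition; lower-order penalty; conic programming

**AMS CLASSIFICATION**

90C46; 90C30; 49J52

## 1. Introduction

Local convergence proofs for multiplier methods rely on the quadratic growth of the augmented Lagrangian in the primal variable [2]. For the classical augmented Lagrangian of a nonlinear program, this growth follows from the second-order sufficient optimality condition (SOSC) [3]. Fernández [1, Theorems 5.1 and 5.2] proved the converse. He also proved that growth of the sharp augmented Lagrangian is equivalent to the weak condition (WSOSC), in which the multiplier may depend on the critical direction. The first equivalence was obtained for parabolically regular convex sets by Mohammadi, Mordukhovich and Sarabi [4, Theorem 8.4], and for composite problems by Hang and Sarabi [5]. The second is close to the theory of exact penalties; see [6] and [7, Section 3.4].

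These characterizations concern the augmenting functions $\|p\|^s/s$ with $s=2$ and $s=1$. Much more general functions are used in duality theory [8–10]. For $s<1$, exactness is known under second-order sufficiency [11]. Necessary conditions for exactness in nonlinear programming, in which the exponents $1/2$ and $2/3$ play a role, appear in [12,13]. We know of no characterization of quadratic growth that covers these functions.

Here we treat all nondecreasing functions of $\|p\|$ that vanish only at zero, subject to a requirement for large $p$. The constraint sets are convex and satisfy the regularity assumptions of [4], so semidefinite and second-order cone programs are included. For the powers of the norm the result is the following.

| Exponent | Condition |
|---|---|
| $s>2$ | second-order sufficiency for the ordinary Lagrangian |
| $1<s\le2$ | SOSC |
| $s=1$ | WSOSC |
| $0<s<1$ | Fritz John second-order sufficiency and $\Delta(R)=O(R^{-s/(1-s)})$ |

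In the last row, $\Delta(R)$ is the least KKT residual among multiplier estimates of norm at most $R$. This row may hold when no Lagrange multiplier exists, and for nonpolyhedral cones it gives a different condition for each $s\in[1/2,1)$.

The first three rows are equivalences. For $s<1$, growth is not determined by the derivatives up to order two, so no condition on them can be equivalent to it for every problem. We prove that the last row is the weakest sufficient condition on these derivatives, and that it is necessary outside a null set of second derivatives. Under the smoothness, reducibility and error bound hypothesis $(E_\theta)$ of Section 4, it is necessary for every problem when $s>2/(2+\theta)$. This exponent is optimal.

Some tools are borrowed. Essential local minimizers, and their role as the limit of what second derivatives can certify, come from Gfrerer [14]; see also [15]. We claim no novelty for Proposition 4.2 and Lemma 4.3, which belong to that theory. The duality in Proposition 3.3 parallels that between approximate source conditions and variational inequalities in regularization theory [16]. The second step of Proposition 4.4 is an argument of 2-regularity type [17].

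Section 2 fixes the setting, and Section 3 studies two convex auxiliary problems. Section 4 attaches a second-order condition to each augmenting function. The main theorems are in Section 5. Section 6 contains consequences and examples, and Section 7 concludes.

## 2. Framework and notation

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be of class $C^2$, and let $K$ and $\Omega$ be closed convex sets. Consider

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\in K,\quad x\in\Omega, \tag{1}$$

and a feasible point $\bar x$. After translations we assume that $\bar x=0$, $f(0)=0$ and $g(0)=0$. We write

$$b=f'(0),\qquad A=g'(0),\qquad f''[u]=f''(0)(u,u),\qquad g''[u]=g''(0)(u,u).$$

Norms are Euclidean, $B(z,r)$ is a closed ball, and $\beta^+=\max\{\beta,0\}$. Tangent and normal cones $\mathcal T_D$, $\mathcal N_D$ are always taken at the origin. The letters $C,C_1,\dots$ denote positive constants.

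Put $\eta(\alpha,\nu)=-\alpha b-A^\top\nu$. The Fritz John multipliers, the Lagrange multipliers and the critical cone are

$$\mathcal F=\{(\alpha,\nu)\in\mathbb R_+\times\mathcal N_K\mid\eta(\alpha,\nu)\in\mathcal N_\Omega\},\qquad \mathcal M=\{\nu\mid(1,\nu)\in\mathcal F\},$$

$$\mathcal C=\{u\in\mathcal T_\Omega\mid\langle b,u\rangle\le0,\ Au\in\mathcal T_K\}.$$

For $D\in\{K,\Omega\}$, $\xi\in\mathcal N_D$ and $w\in\mathcal T_D$, define

$$\kappa_D(\xi,w)=\liminf_{t\downarrow0,\ w'\to w,\ tw'\in D}\frac{-2\langle\xi,w'\rangle}{t},\qquad \mathcal T^2_D(w)=\{\zeta\mid\operatorname{dist}(tw+\tfrac12t^2\zeta,D)=o(t^2)\}.$$

Thus $\kappa_D\ge0$ is the second subderivative of the indicator function of $D$, and $\mathcal T_D^2(w)$ is the inner second-order tangent set, which is convex. We assume throughout:

**(A1)** For $D\in\{K,\Omega\}$ and $w\in\mathcal T_D$, the set $\mathcal T^2_D(w)$ is nonempty, and
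$$\kappa_D(\xi,w)=-\sup_{\zeta\in\mathcal T^2_D(w)}\langle\xi,\zeta\rangle\qquad\text{for all }\xi\in\mathcal N_D\text{ with }\langle\xi,w\rangle=0.$$

This holds for sets that are parabolically derivable for all tangent vectors and parabolically regular for all normal vectors [4, Theorem 3.3]. In particular, it holds for $C^2$-cone reducible sets [4, Theorem 6.2]. These include polyhedra, second-order and semidefinite cones, their products, and any closed convex cone at its vertex. For polyhedra, the curvature terms in (A1) vanish.

For $(\alpha,\nu)\in\mathcal F$, $u\in\mathcal T_\Omega$ and $Au\in\mathcal T_K$, set

$$q(\alpha,\nu;u)=\alpha f''[u]+\langle\nu,g''[u]\rangle+\kappa_K(\nu,Au)+\kappa_\Omega(\eta(\alpha,\nu),u).$$

We use the following conditions.

- **WSOSC over $\mathcal M'\subset\mathcal M$:** $\mathcal M'\ne\emptyset$, and for each $u\in\mathcal C\setminus\{0\}$ there is $\nu\in\mathcal M'$ with $q(1,\nu;u)>0$. The case $\mathcal M'=\mathcal M$ is **WSOSC**, and the case $\mathcal M'=\mathcal M\cap\{\mu\}$ is **SOSC at $\mu$**.
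- **FJSOSC:** for each $u\in\mathcal C\setminus\{0\}$ there is $(\alpha,\nu)\in\mathcal F$ with $q(\alpha,\nu;u)>0$.
- **LSOSC at $\mu$:** $\mu\in\mathcal M$ and, with $\eta=\eta(1,\mu)$, we have $f''[u]+\langle\mu,g''[u]\rangle+\kappa_\Omega(\eta,u)>0$ for all nonzero $u\in\mathcal T_\Omega$ with $\langle\eta,u\rangle=0$.

Fix $\mu\in\mathbb R^m$. The augmented Lagrangian with augmenting function $\sigma$ is

$$\bar L_\sigma(x;\mu,r)=\inf\{f(x)+\langle\mu,p\rangle+r\sigma(p)\mid g(x)-p\in K\}.$$

We always take $\sigma$ from one of two families.

- *Radial type:* $\sigma(p)=\omega(\|p\|)$, where $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing and vanishes exactly at $0$. Continuity is not required. We put
$$a_1=\liminf_{t\downarrow0}\omega(t)/t,\qquad a_2=\liminf_{t\downarrow0}\omega(t)/t^2.$$
- *Convex type:* $\sigma$ is finite and convex, $\sigma(0)=0$, and $\sigma(p)\ge c\|p\|^2$ near $0$ for some $c>0$.

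Our second standing assumption controls large $p$.

**(A2)** Either $\liminf_{\|p\|\to\infty}\sigma(p)/\|p\|>0$, or $\sup_{y\in K}\langle\mu,y\rangle<\infty$.

It is automatic for the convex type, and it holds for every $\sigma$ if $\mu\in\mathcal N_K$, for instance if $\mu=0$.

We say that *quadratic growth* (QG) holds if there are $r,\gamma>0$ such that

$$\bar L_\sigma(x;\mu,r)\ge f(\bar x)+\gamma\|x-\bar x\|^2\quad\text{for all }x\in\Omega\text{ near }\bar x. \tag{2}$$

Then (2) also holds for all larger $r$. Since $\bar L_\sigma\le f$ at feasible points, QG makes $\bar x$ a strict local minimizer of (1).

**Lemma 2.1.** *QG holds if there are $r,\gamma,\delta>0$ such that*
$$f(x)+\langle\mu,p\rangle+r\sigma(p)\ge\gamma\|x\|^2$$
*whenever $x\in\Omega$, $g(x)-p\in K$, $\|x\|\le\delta$ and $\|p\|\le\delta$.*

**Proof.** On $\{\|p\|>\delta\}$, the function $\sigma$ has a positive lower bound. Under the first alternative of (A2), it also dominates a positive multiple of $\|p\|$ there. Under the second, $\langle\mu,p\rangle=\langle\mu,g(x)\rangle-\langle\mu,g(x)-p\rangle$ is bounded below, uniformly for $\|x\|\le\delta$. As $f(x)-\gamma\|x\|^2$ is bounded on this ball, a larger $r$ extends the inequality to all admissible $p$. $\square$

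## 3. Auxiliary problems

We use the minimax theorem [18] in the following form. Let $X$ and $Y$ be nonempty convex sets with $Y$ compact. If $\varphi$ is continuous, convex in its first argument and concave in its second, then $\inf_X\max_Y\varphi=\max_Y\inf_X\varphi$.

Let $(\alpha,\nu)\in\mathcal F$, $x\in\Omega$ and $y=g(x)-p\in K$. Taylor's formula gives

$$\alpha f(x)+\langle\nu,p\rangle=-\langle\eta(\alpha,\nu),x\rangle-\langle\nu,y\rangle+\tfrac12\big(\alpha f''[x]+\langle\nu,g''[x]\rangle\big)+o(\|x\|^2). \tag{3}$$

The first two terms on the right are nonnegative, and the remainder does not depend on $p$.

**Lemma 3.1.** *Let $x_k\in\Omega$, $t_k\downarrow0$, $x_k/t_k\to u$, $g(x_k)-p_k\in K$ and $p_k=o(t_k)$. Then $u\in\mathcal T_\Omega$, $Au\in\mathcal T_K$, and for all $(\alpha,\nu)\in\mathcal F$,*
$$\liminf_{k\to\infty}\frac{\alpha f(x_k)+\langle\nu,p_k\rangle}{t_k^2/2}\ge q(\alpha,\nu;u).$$

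**Proof.** We have $(g(x_k)-p_k)/t_k\to Au$. Divide (3) by $t_k^2/2$ and use the definitions of $\kappa_\Omega$ and $\kappa_K$. $\square$

The first auxiliary problem is posed, for $u\in\mathcal C$, on the nonempty convex set

$$\mathcal E(u)=\big\{(\langle b,w\rangle+f''[u],\ Aw+g''[u]-\zeta)\mid w\in\mathcal T^2_\Omega(u),\ \zeta\in\mathcal T^2_K(Au)\big\}.$$

Given such $w$ and $\zeta$, choose arcs

$$x(t)=tu+\tfrac12t^2w+o(t^2)\in\Omega,\qquad y(t)=tAu+\tfrac12t^2\zeta+o(t^2)\in K. \tag{4}$$

Let $(\beta,z)$ be the corresponding point of $\mathcal E(u)$ and put $p(t)=g(x(t))-y(t)$. Since $\langle b,u\rangle\le0$,

$$f(x(t))\le\tfrac12t^2\beta+o(t^2),\qquad p(t)=\tfrac12t^2z+o(t^2). \tag{5}$$

**Proposition 3.2.** *For $u\in\mathcal C$, $\alpha\ge0$ and $\nu\in\mathbb R^m$,*
$$\inf_{(\beta,z)\in\mathcal E(u)}\{\alpha\beta+\langle\nu,z\rangle\}=\begin{cases}q(\alpha,\nu;u),&(\alpha,\nu)\in\mathcal F,\\-\infty,&\text{otherwise.}\end{cases}$$
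*In particular, $q(\cdot\,;u)$ is finite, positively homogeneous and superadditive on $\mathcal F$, and*
$$\inf_{(\beta,z)\in\mathcal E(u)}\{\beta^++\|z\|\}=\max\{q(\alpha,\nu;u)\mid(\alpha,\nu)\in\mathcal F,\ \alpha\le1,\ \|\nu\|\le1\}. \tag{6}$$

**Proof.** With $\eta=\eta(\alpha,\nu)$, the first infimum equals
$$\alpha f''[u]+\langle\nu,g''[u]\rangle-\sup_{w\in\mathcal T^2_\Omega(u)}\langle\eta,w\rangle-\sup_{\zeta\in\mathcal T^2_K(Au)}\langle\nu,\zeta\rangle.$$
If $y(t)$ is as in (4), $d\in K$ and $\tau>0$, then $(1-\tau t^2/2)y(t)+(\tau t^2/2)d\in K$ for small $t$. Hence $\zeta+\tau d\in\mathcal T_K^2(Au)$, and the last supremum is $+\infty$ unless $\nu\in\mathcal N_K$. The same argument applies to $\Omega$ and $\eta$.

If $(\alpha,\nu)\in\mathcal F$, then $\alpha\langle b,u\rangle+\langle\nu,Au\rangle+\langle\eta,u\rangle=0$. Each of these terms is nonpositive, so each vanishes, and (A1) gives the formula. Finally, (6) is the minimax theorem over $[0,1]\times B(0,1)$. $\square$

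The second auxiliary problem measures how nearly the KKT system can be solved. For $R>0$ and $t>0$, let

$$\Delta(R)=\min_{\|\nu\|\le R}\Big\{\sup_{y\in K}\langle\nu,y\rangle+\max_{x\in\Omega}\big(\langle\eta(1,\nu),x\rangle-\tfrac R2\|x\|^2\big)\Big\},\qquad \Phi(t)=\inf_{R>0}\{\Delta(R)+Rt\},$$

and let $\Phi(0)=0$. Both terms in the definition of $\Delta$ are nonnegative, and they vanish together exactly when $\nu\in\mathcal M$. If $K$ is a cone and $\Omega=\mathbb R^n$, then $\Delta(R)$ is the minimum of $\|b+A^\top\nu\|^2/(2R)$ over $\nu\in K^\circ\cap B(0,R)$.

**Proposition 3.3.** *Let $e(x)=\operatorname{dist}(Ax,K)+\frac12\|x\|^2$.*

1. *We have $\Phi(t)=\max\{-\langle b,x\rangle\mid x\in\Omega,\ e(x)\le t\}\le\|b\|\sqrt{2t}$, and $\Phi(Ct)\le C\Phi(t)$ for $C\ge1$.*
2. *If $\mathcal M\ne\emptyset$, then $\Phi(t)=O(t)$. If $K$ and $\Omega$ are polyhedral and $\mathcal M=\emptyset$, then $\liminf_{t\downarrow0}\Phi(t)/\sqrt t>0$.*
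3. *For $0<s<1$, we have $\Phi(t)=O(t^s)$ as $t\downarrow0$ if and only if $\Delta(R)=O(R^{-s/(1-s)})$ as $R\to\infty$.*

**Proof.** Write $R\operatorname{dist}(Ax,K)=\inf_{y\in K}\max_{\|\nu\|\le R}\langle\nu,Ax-y\rangle$. The minimax theorem gives
$$\Delta(R)=\sup_{x\in\Omega}\{-\langle b,x\rangle-Re(x)\}. \tag{7}$$
For $t>0$, the convex program in item 1 has a compact feasible set and the Slater point $0$. Lagrangian duality and (7) show that its value is $\Phi(t)$. The first inequality follows from $\|x\|^2\le2t$, and the second from $\Delta\ge0$.

If $\nu\in\mathcal M$, then $\Delta(R)=0$ for $R>\|\nu\|$, so $\Phi(t)\le\|\nu\|t$. In the polyhedral case with $\mathcal M=\emptyset$, Farkas' lemma gives a unit vector $u\in\mathcal C$ with $\langle b,u\rangle<0$. For small $t$, the point $x=\sqrt{2t}\,u$ lies in $\Omega$ and satisfies $e(x)=t$. This proves item 2.

In item 3, the choice $R=t^{s-1}$ proves the "if" part. Conversely, suppose that $\Phi(t)\le Ct^s$ on $[0,t_0]$. For $R\ge\Phi(t_0)/t_0$, item 1 gives $\Phi(t)\le Rt$ when $t\ge t_0$. Hence, by (7),
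$$\Delta(R)\le\sup_{t\ge0}\{\Phi(t)-Rt\}\le\sup_{t\ge0}\{Ct^s-Rt\}=O(R^{-s/(1-s)}).\qquad\square$$

## 4. A unified second-order condition

We attach to $\sigma$ the following condition, denoted by $(SC_\sigma)$.

| Augmenting function | $(SC_\sigma)$ |
|---|---|
| radial, $a_2=0$ | LSOSC at $\mu$ |
| radial, $a_2>0$, $a_1=0$ | SOSC at $\mu$ |
| radial, $0<a_1<\infty$ | WSOSC |
| radial, $a_1=\infty$ | FJSOSC and $\Phi(t)=O(\omega(t))$ as $t\downarrow0$ |
| convex type | WSOSC over $\mathcal M\cap(\mu+\mathbb R_+\partial\sigma(0))$ |

The first four rows exhaust the radial type. Put $\Sigma=B(0,a_1)$ for the radial type with $a_1<\infty$, and $\Sigma=\partial\sigma(0)$ for the convex type. The two definitions agree when both apply. Rows two, three and five then all read

$$\text{WSOSC over }\ \mathcal M_\Sigma:=\mathcal M\cap(\mu+\mathbb R_+\Sigma). \tag{8}$$

The set $\Sigma$ is compact, convex and contains $0$. Let $h\ge0$ be its support function.

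**Lemma 4.1.** *Let $\sigma$ be of convex type, or radial with $a_1<\infty$.*

1. *If $z(\tau)\to z$ as $\tau\downarrow0$, then $\liminf_{\tau\downarrow0}\sigma(\tau z(\tau))/\tau\le h(z)$.*
2. *In rows two, three and five, there is $c>0$ such that $\sigma(p)\ge c(h(p)+\|p\|^2)$ near $0$.*

**Proof.** A finite convex $\sigma$ is locally Lipschitz, and its directional derivative at $0$ is $h$. In the radial case, $\sigma(\tau z(\tau))\le\omega(\tau(\|z\|+\varepsilon))$ for any $\varepsilon>0$ and all small $\tau$. This proves item 1. For item 2, note that near $0$ the function $\sigma$ dominates both $h/2$ and a positive multiple of $\|p\|^2$. $\square$

The rest of this section concerns FJSOSC.

**Proposition 4.2.** *FJSOSC holds if and only if there is $c>0$ such that*
$$\max\{f(x),\operatorname{dist}(g(x),K)\}\ge c\|x\|^2\quad\text{for all }x\in\Omega\text{ near }0. \tag{9}$$

**Proof.** If (9) holds, then (5) shows that the left side of (6) is at least $2c\|u\|^2$. This gives FJSOSC.

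If (9) fails for every $c$, there are sequences with
$$x_k\in\Omega,\quad t_k=\|x_k\|\downarrow0,\quad x_k/t_k\to u,\quad g(x_k)-p_k\in K,\quad f(x_k)^++\|p_k\|=o(t_k^2). \tag{10}$$
Then $\langle b,u\rangle\le0$. By Lemma 3.1, $u\in\mathcal C\setminus\{0\}$ and $q(\cdot\,;u)\le0$ on $\mathcal F$, so FJSOSC fails. $\square$

**Lemma 4.3.** *If FJSOSC fails, there is a $C^2$ pair $(\hat f,\hat g)$, with the same values and the same first and second derivatives at $0$ as $(f,g)$, for which $0$ is not a strict local minimizer of (1).*

**Proof.** Take sequences as in (10), with $t_{k+1}\le t_k/4$. Let $\chi$ be a smooth function supported in $B(0,1/2)$ with $\chi(0)=1$, and put
$$(\hat f,\hat g)(x)=(f,g)(x)-\sum_k\big(f(x_k)^+,p_k\big)\,\chi\big((x-x_k)/t_k\big).$$
The terms have disjoint supports. The $k$th term vanishes for $\|x\|<t_k/2$, and its derivative of order $j\le2$ is uniformly $o(t_k^{2-j})$. So the sum is $C^2$ and vanishes to second order at $0$. Moreover, $\hat g(x_k)\in K$ and $\hat f(x_k)\le0$. $\square$

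The next result shows that the data seldom need to be modified. Let $\mathcal H$ be the finite-dimensional space of homogeneous quadratic maps $\mathbb R^n\to\mathbb R^{1+m}$, and let $H[u]=(f''[u],g''[u])$.

**Proposition 4.4.** *There is a Lebesgue null set $\mathcal Z\subset\mathcal H$, depending only on $K$, $\Omega$, $b$ and $A$, with the following property. If $H\notin\mathcal Z$ and $0$ is a strict local minimizer of (1), then FJSOSC holds.*

**Proof.** Put $G=(f,g)$, $J=G'(0)$ and $Q=(-\infty,0]\times K$. Let $P$ be the set of pairs $(u,z)\in\mathbb R^n\times\mathbb R^{1+m}$ for which there are $x(t)\in\Omega$ and $z(t)$, defined for all small $t>0$, such that
$$x(t)/t\to u,\qquad z(t)\to z,\qquad Jx(t)+\tfrac12t^2z(t)\in Q. \tag{11}$$
The set $P$ is convex, contains $0$, and depends only on $K,\Omega,b,A$. Let $W$ be its linear span, let $W_*=\{(u,z)\in W\mid u\ne0\}$, and define
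$$\Psi_H:W_*\to\mathbb R^{1+m},\qquad\Psi_H(u,z)=H[u]-z.$$

*Step 1. If FJSOSC fails, then $\Psi_H$ has a zero in $\operatorname{cl}P$.*

Let FJSOSC fail at $u\in\mathcal C\setminus\{0\}$. For arcs as in (4), set
$$z(t)=\Big(\min\{f''[u],\,-2\langle b,x(t)\rangle/t^2\},\ \ 2(y(t)-Ax(t))/t^2\Big).$$
The inclusion in (11) holds. The second component of $z(t)$ tends to $\zeta-Aw$. The first tends to $f''[u]$ if $\langle b,u\rangle<0$, and to $\min\{f''[u],-\langle b,w\rangle\}$ if $\langle b,u\rangle=0$. So we obtain a point of $P$ whose distance from $(u,H[u])$ is at most
$$(\langle b,w\rangle+f''[u])^++\|Aw+g''[u]-\zeta\|.$$
By (6), the infimum of this quantity over $w$ and $\zeta$ is zero.

*Step 2. If $\Psi_H$ has a zero $\bar v\in\operatorname{ri}P$ with $\Psi_H'(\bar v)$ surjective, then $0$ is not a strict local minimizer.*

Choose a simplex $S\subset P\cap W_*$, of full dimension in $W$, with $\bar v$ in its relative interior. Fix arcs (11) for its vertices. Combining them with the barycentric coordinates of $v=(u,z)\in S$ gives $x(t,v)\in\Omega$ and $z(t,v)$. These are affine in $v$ and satisfy (11), with limits uniform on $S$. Therefore the continuous maps
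$$\Psi^t(v)=\frac{2}{t^2}\big(G(x(t,v))-Jx(t,v)\big)-z(t,v)$$
converge to $\Psi_H$ uniformly on $S$.

By the submersion theorem, there are $\varepsilon>0$ and a continuous map $j:B(0,\varepsilon)\to S$ with $\Psi_H(j(y))=y$. For small $t$, the map $y\mapsto y-\Psi^t(j(y))$ sends $B(0,\varepsilon)$ into itself. Brouwer's theorem yields $v_t\in S$ with $\Psi^t(v_t)=0$. By (11), $G(x(t,v_t))\in Q$. The points $x(t,v_t)$ are thus feasible and have $f\le0$. They tend to $0$, and they are nonzero for small $t$ because $S$ is a compact subset of $W_*$.

*Step 3. The exceptional set is null.*

The map $(H,v)\mapsto\Psi_H(v)$ is a submersion on $\mathcal H\times W_*$, since $H\mapsto H[u]$ is surjective for $u\ne0$. By the parametric transversality theorem [19, Chapter 2, §3], $0$ is a regular value of $\Psi_H$ for all $H$ outside a null set $\mathcal Z_1$.

Let $Y$ be the set of $H$ for which $\Psi_H$ has a zero in $\operatorname{cl}P$, and let $Y_0$ be the set of $H$ for which it has a zero in $\operatorname{ri}P$. Both are projections of countable unions of compact sets, so they are measurable. By Steps 1 and 2, it suffices to prove that $\mathcal Z=\mathcal Z_1\cup(Y\setminus Y_0)$ is null.

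Fix $H\in Y\setminus\mathcal Z_1$ and a zero $v=(u,z)\in\operatorname{cl}P$ of $\Psi_H$. Let $V$ be a linear right inverse of $\Psi_H'(v)$. Take $v_0\in\operatorname{ri}P$, and take $E_0\in\mathcal H$ with $E_0[u]=-\Psi_H'(v)(v_0-v)$. For small $(E,\tau)\in\mathcal H\times\mathbb R$, the implicit function theorem solves
$$\Psi_{H+E}\big(v+\tau(v_0-v)+Vy\big)=0$$
with $y=-E[u]+\tau E_0[u]+O(\|E\|^2+\tau^2)$.

If $E=\tau(E_0+E')$ with $\|E'\|\le\varepsilon$, then $y/\tau=-E'[u]+O(\tau)$. So, for a small fixed $\varepsilon$ and all small $\tau>0$, we have $v_0+Vy/\tau\in\operatorname{ri}P$. The zero $(1-\tau)v+\tau(v_0+Vy/\tau)$ then also lies in $\operatorname{ri}P$. Hence $Y_0$ contains the ball $B(H+\tau E_0,\varepsilon\tau)$ for all small $\tau>0$.

It follows that no point of $Y\setminus(Y_0\cup\mathcal Z_1)$ is a density point of that set. By Lebesgue's density theorem, the set is null. $\square$

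For a statement with no exceptional set we need more structure. Given $\theta\in(0,1]$, we say that $(E_\theta)$ holds if the following three conditions are satisfied.

1. The second derivatives of $f$ and $g$ are Hölder continuous with exponent $\theta$ near $0$.
2. For $D\in\{K,\Omega\}$, there are a closed convex cone $\Theta_D$ and a $C^3$ map $\Xi_D$ such that $\Xi_D(0)=0$, $\Xi_D'(0)$ is surjective, and $D=\Xi_D^{-1}(\Theta_D)$ near $0$.
3. There is $C$ such that $\operatorname{dist}((\alpha,\nu),\mathcal F)\le C\|\alpha b+A^\top\nu+\eta\|^\theta$ for all $(\alpha,\nu,\eta)\in\mathbb R_+\times\mathcal N_K\times\mathcal N_\Omega$ of norm at most one.

For polyhedral sets, items 2 and 3 hold with $\theta=1$, by Hoffman's bound. For semidefinite programs with $\Omega=\mathbb R^n$, item 2 is standard [7, Section 3.4.4]. Item 3 is then Sturm's error bound [20]: bounded approximate solutions of a linear matrix inequality, with residual $\varepsilon$, are within $O(\varepsilon^{2^{-d}})$ of its solution set, where $d$ is the singularity degree of the system.

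**Proposition 4.5.** *If $(E_\theta)$ holds and FJSOSC fails, there are a unit vector $u$ and points $x(t)=tu+o(t)\in\Omega$ such that*
$$f(x(t))^++\operatorname{dist}(g(x(t)),K)=O(t^{2+\theta}).$$

**Proof.** Put
$$\tilde G=(f,\ \Xi_K\circ g,\ \Xi_\Omega),\qquad\tilde J=\tilde G'(0),\qquad\Theta=\mathbb R_-\times\Theta_K\times\Theta_\Omega,\qquad\Lambda=\Theta^\circ\cap\ker\tilde J^\top.$$
The map $\Xi_D'(0)^\top$ is injective and sends $\Theta_D^\circ$ onto $\mathcal N_D$. So item 3 of $(E_\theta)$ gives
$$\operatorname{dist}(\lambda,\Lambda)\le C_1\|\tilde J^\top\lambda\|^\theta\quad\text{for }\lambda\in\Theta^\circ\cap B(0,1).$$

Take sequences as in (10), and let $z=\tilde G''[u]$. Since $\operatorname{dist}(\tilde G(x_k),\Theta)=o(t_k^2)$, we have $\tilde Ju\in\Theta$. For $\lambda\in\Lambda$, expanding the inequality $\langle\lambda,\tilde G(x_k)\rangle\le o(t_k^2)$ gives $\langle\lambda,z\rangle\le0$. Consequently,
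$$\langle\lambda,z\rangle\le C_2\|\tilde J^\top\lambda\|^\theta\quad\text{for }\lambda\in\Theta^\circ\cap B(0,1).$$
With $R=C_2t^{\theta-1}$, the minimax theorem yields
$$\min_{\|w\|\le R}\operatorname{dist}(\tilde Jw+z,\Theta)=\max_{\lambda\in\Theta^\circ\cap B(0,1)}\{\langle\lambda,z\rangle-R\|\tilde J^\top\lambda\|\}\le C_2\sup_{\beta\ge0}\{\beta^\theta-t^{\theta-1}\beta\}\le C_2t^\theta.$$
Let $w(t)$ attain this minimum, and put $\tilde x(t)=tu+\frac12t^2w(t)=tu+O(t^{1+\theta})$. By Taylor's formula,
$$\tilde G(\tilde x(t))=t\tilde Ju+\tfrac12t^2(\tilde Jw(t)+z)+O(t^{2+\theta}).$$
As $\Theta$ is a convex cone, this point is within $O(t^{2+\theta})$ of $\Theta$.

Each $\Xi_D$ is a submersion, so $\operatorname{dist}(\cdot,D)\le C_3\operatorname{dist}(\Xi_D(\cdot),\Theta_D)$ near $0$. The projection $x(t)$ of $\tilde x(t)$ onto $\Omega$ therefore differs from $\tilde x(t)$ by $O(t^{2+\theta})$, and it has the required properties. $\square$

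## 5. Necessary and sufficient conditions

We begin with sufficiency.

**Theorem 5.1.** *Assume (A1) and (A2), and let $\sigma$ be of radial or convex type. If $(SC_\sigma)$ holds, then QG holds.*

**Proof.** *Row one.* Since $\mu\in\mathcal N_K$, we have $\langle\mu,p\rangle\ge\langle\mu,g(x)\rangle$ whenever $g(x)-p\in K$. With $\eta=\eta(1,\mu)$, this gives
$$\bar L_\sigma(x;\mu,r)\ge f(x)+\langle\mu,g(x)\rangle=-\langle\eta,x\rangle+\tfrac12\big(f''[x]+\langle\mu,g''[x]\rangle\big)+o(\|x\|^2).$$
If QG fails, the right side is at most $o(\|x_k\|^2)$ along nonzero points $x_k\in\Omega$ with $x_k\to0$ and $x_k/\|x_k\|\to u$. As $-\langle\eta,x_k\rangle\ge0$, we obtain $\langle\eta,u\rangle=0$ and $f''[u]+\langle\mu,g''[u]\rangle+\kappa_\Omega(\eta,u)\le0$. This contradicts LSOSC.

*Rows two, three and five.* Assume (8), and suppose that QG fails. By Lemma 2.1, there are $x_k\in\Omega$ and $p_k$, both tending to $0$, such that $g(x_k)-p_k\in K$ and
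$$f(x_k)+\langle\mu,p_k\rangle+k\sigma(p_k)<t_k^2/k,\qquad t_k=\|x_k\|.$$
Each $\nu\in\mathcal M_\Sigma$ satisfies $\langle\nu-\mu,\cdot\rangle\le\rho h$ for some $\rho\ge0$. By Lemma 4.1(2), for all $k$ beyond an index depending on $\nu$,
$$f(x_k)+\langle\nu,p_k\rangle+kc\|p_k\|^2<t_k^2/k. \tag{12}$$
Fix one such $\nu$. By (3) and (12), $kc\|p_k\|^2<Ct_k^2$ for large $k$. Hence $t_k>0$ and $p_k=o(t_k)$.

Pass to a subsequence with $x_k/t_k\to u$. Dividing (12) by $t_k$ gives $\langle b,u\rangle\le0$. Lemma 3.1 and (12) now show that $u\in\mathcal C\setminus\{0\}$ and that $q(1,\nu;u)\le0$ for every $\nu\in\mathcal M_\Sigma$. This contradicts (8).

*Row four.* By Proposition 4.2, (9) holds for some $c>0$. Let $x\in\Omega$ and $g(x)-p\in K$, with $x$ and $d=\|p\|$ small.

If $d<c\|x\|^2$, then (9) gives $f(x)\ge c\|x\|^2$. If $d\ge c\|x\|^2$, then $e(x)\le d+O(\|x\|^2)\le C_1d$ with $C_1\ge1$. In that case Proposition 3.3(1) gives
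$$f(x)\ge\langle b,x\rangle-O(\|x\|^2)\ge-C_1\Phi(d)-C_2d.$$
In both cases,
$$f(x)+\langle\mu,p\rangle-c\|x\|^2\ge-C_1\Phi(d)-C_3d.$$
Both $\Phi(d)$ and $d$ are $O(\omega(d))$, so the right side is at least $-r\omega(d)$ for a large fixed $r$. Lemma 2.1 completes the proof. $\square$

We now turn to necessity.

**Theorem 5.2.** *Assume (A1), (A2) and QG.*

1. *If $\sigma$ is of convex type, or radial with $a_1<\infty$, then $(SC_\sigma)$ holds.*
2. *If $\sigma$ is radial with $a_1=\infty$, then $\Phi(t)=O(\omega(t))$ as $t\downarrow0$. Moreover, FJSOSC, and hence $(SC_\sigma)$, holds in each of the following cases:*
   - *(a) QG holds, with constants that may vary, for every $C^2$ pair having the same values and the same first and second derivatives at $\bar x$ as $(f,g)$;*
   - *(b) $(f''(\bar x),g''(\bar x))$ lies outside the null set $\mathcal Z$ of Proposition 4.4, which does not depend on $\omega$ or $\mu$;*
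   - *(c) $(E_\theta)$ holds and $\liminf_{t\downarrow0}\omega(t)/t^{2/(2+\theta)}=0$.*

**Proof.** Let $r$ and $\gamma$ be as in (2).

*Item 1.* Take $u\in\mathcal C$ and $(\beta,z)\in\mathcal E(u)$, with arcs satisfying (5). By (2),
$$\gamma\|x(t)\|^2\le f(x(t))+\langle\mu,p(t)\rangle+r\sigma(p(t)).$$
Divide by $\tau=t^2/2$ and apply Lemma 4.1(1). This gives
$$2\gamma\|u\|^2\le\beta+\langle\mu,z\rangle+rh(z)=\max_{\nu\in\mu+r\Sigma}\{\beta+\langle\nu,z\rangle\}.$$
Take the infimum over $\mathcal E(u)$. By the minimax theorem and Proposition 3.2, there is
$$\nu\in\mathcal M\cap(\mu+r\Sigma)\quad\text{with}\quad q(1,\nu;u)\ge2\gamma\|u\|^2. \tag{13}$$
The case $u=0$ shows that $\mathcal M_\Sigma\ne\emptyset$. Thus (8) holds, which settles rows two, three and five.

In row one, $a_1=0$, so (13) gives $\mu\in\mathcal M$. Put $\eta=\eta(1,\mu)$. Let $u\in\mathcal T_\Omega$ satisfy $\langle\eta,u\rangle=0$, let $w\in\mathcal T_\Omega^2(u)$, and take $x(t)$ as in (4). The vector $p=g(x(t))$ is admissible and has norm at most $Ct$. Hence
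$$\gamma\|x(t)\|^2\le\tfrac12t^2\big(f''[u]+\langle\mu,g''[u]\rangle-\langle\eta,w\rangle\big)+o(t^2)+r\omega(Ct).$$
Since $a_2=0$, we have $\omega(Ct)=o(t^2)$ along a sequence. Passing to the limit along it, and then taking the infimum over $w$, gives LSOSC by (A1).

*Item 2.* For small $t>0$, let $x$ attain the maximum in Proposition 3.3(1). Then $\|x\|^2\le2t$, and there is an admissible $p$ with $\|p\|=\operatorname{dist}(g(x),K)\le C_1t$, where $C_1\ge1$. By (2),
$$0\le f(x)+\langle\mu,p\rangle+r\omega(\|p\|)\le-\Phi(t)+C_2t+r\omega(C_1t).$$
Thus $\Phi(C_1t)\le C_1\Phi(t)\le C_1C_2t+C_1r\omega(C_1t)$. Since $t=O(\omega(t))$, we conclude that $\Phi=O(\omega)$.

Recall that QG implies strict local minimality. So case (a) follows from Lemma 4.3, and case (b) from Proposition 4.4.

In case (c), suppose that FJSOSC fails. Inserting the points of Proposition 4.5 into (2) gives
$$\gamma t^2\le o(t^2)+r\omega(Ct^{2+\theta}).$$
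The last term is $o(t^2)$ along a sequence, which is a contradiction. $\square$

Condition $(SC_\sigma)$ involves only the derivatives of the data up to order two at $\bar x$. The two theorems therefore show that, in every row, it is the weakest condition on these derivatives that guarantees QG.

Theorems 5.1 and 5.2 of [1] are the cases $\omega(t)=t^2/2$ and $\omega(t)=t$ with polyhedral sets; the location of the multiplier stated there is contained in (13). The convex type gives conditions between SOSC and WSOSC. For example, if $p=(p',p'')$ and $\sigma(p)=\|p'\|_1+\frac12\|p''\|^2$, then QG is equivalent to WSOSC over $\{\nu\in\mathcal M\mid\nu''=\mu''\}$.

## 6. Other consequences

### 6.1. Polyhedral constraints

In the setting of [1], the fourth row contains only two conditions.

**Corollary 6.1.** *Let $K$ and $\Omega$ be polyhedral, and let $\sigma$ be radial with $a_1=\infty$. Then $(SC_\sigma)$ is equivalent to WSOSC if $\liminf_{t\downarrow0}\omega(t)/\sqrt t=0$, and to FJSOSC otherwise. In particular, under (A2) and for $C^3$ data, QG for $\omega(t)=t^s$ is equivalent to WSOSC for every $s\in(2/3,1]$.*

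**Proof.** If the lower limit is positive, then $\Phi=O(\omega)$ by Proposition 3.3(1). If it is zero, Proposition 3.3(2) shows that $\Phi=O(\omega)$ exactly when $\mathcal M\ne\emptyset$.

It remains to see that FJSOSC implies WSOSC when some $\bar\nu\in\mathcal M$ exists. Let $q(\alpha,\nu;u)>0$. By Proposition 3.2, $q(1+\tau\alpha,\bar\nu+\tau\nu;u)>0$ for large $\tau$, and we may divide this multiplier by $1+\tau\alpha$.

The last assertion follows from Theorems 5.1 and 5.2, since $(E_1)$ holds. $\square$

### 6.2. Growth without Lagrange multipliers

Let $\mathcal L=\{u\in\mathcal T_\Omega\mid Au\in\mathcal T_K\}$ be the linearized feasible cone.

**Corollary 6.2.** *Assume (A1), (A2) and FJSOSC, and suppose that $\langle b,u\rangle\ge0$ on $\mathcal L$. Let $\theta\in(0,1)$ be such that*
$$\operatorname{dist}(u,\mathcal L)\le C\operatorname{dist}(Au,\mathcal T_K)^\theta\quad\text{for all unit vectors }u\in\mathcal T_\Omega.$$
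*Then QG holds for $\omega(t)=t^s$ whenever $0<s\le(1+\theta)/2$.*

**Proof.** Let $x\in\Omega$ and $e(x)\le t$. Since $\Omega\subset\mathcal T_\Omega$ and $K\subset\mathcal T_K$, homogeneity gives
$$-\langle b,x\rangle\le\|b\|\operatorname{dist}(x,\mathcal L)\le C\|b\|\,\|x\|^{1-\theta}t^\theta=O(t^{(1+\theta)/2}).$$
Apply Proposition 3.3(1) and Theorem 5.1. $\square$

For semidefinite programs with $\Omega=\mathbb R^n$, the error bound holds with $\theta=2^{-d}$ by [20], where $d\ge1$ bounds the singularity degree of the linearized constraint.

The exponent in Corollary 6.2 is attained. For $0<\theta<1$, consider the power cone
$$K_\theta=\{y\in\mathbb R^3\mid y_1,y_2\ge0,\ |y_3|\le y_1^{1-\theta}y_2^\theta\}.$$

**Example 6.3.** Let $K=K_\theta$, $\Omega=\mathbb R^2$, $\mu=0$, $f(x)=-x_1$ and $g(x)=(x_2,-\|x\|^2,x_1)$. Since $\operatorname{dist}(g(x),K)\ge\|x\|^2$, FJSOSC holds by Proposition 4.2.

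Here $Ax=(x_2,0,x_1)$. If $\operatorname{dist}(Ax,K)\le\varepsilon$, then
$$x_2\ge-\varepsilon,\qquad|x_1|\le\varepsilon+(|x_2|+\varepsilon)^{1-\theta}\varepsilon^\theta.$$
So $\mathcal L=\{0\}\times\mathbb R_+$, and the hypotheses of Corollary 6.2 hold.

Conversely, $(\tau,\tau^2,\tau^{1+\theta})\in K$ for $0<\tau\le1$. The point $x=(\tau^{1+\theta},\tau)$ thus satisfies $e(x)\le2\tau^2$, so $\Phi(2\tau^2)\ge\tau^{1+\theta}$. Hence $\mathcal M=\emptyset$ by Proposition 3.3(2). By Theorems 5.1 and 5.2, QG holds for $\omega(t)=t^s$ exactly when $s\le(1+\theta)/2$.

As $\theta$ varies, these examples show that the conditions attached to the exponents $s\in[1/2,1]$ are pairwise inequivalent. For $\theta=1/2$ we get a second-order cone program with critical exponent $3/4$.

### 6.3. Sharpness of the hypotheses

In the following examples, $f=0$, $\mu=0$ and $\omega(t)=t^s$. Thus $\bar L_\sigma=r\operatorname{dist}(g(\cdot),K)^s$.

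*Theorem 5.2(2) needs an additional hypothesis.* Let $s<1$, $K=\{0\}$ and $\Omega=\mathbb R$. The $C^2$ functions $g(x)=|x|^{2/s}$ and $g=0$ agree to second order at $0$. QG holds for the first and fails for the second.

*The exponent $2/(2+\theta)$ is optimal for every $\theta\in(0,1]$.* For $\theta=1$, take $g(x)=x^3$, $K=\{0\}$ and $\Omega=\mathbb R$. Then QG holds for $s=2/3$, while FJSOSC fails.

For $\theta<1$, take $K=K_\theta$, $\Omega=\mathbb R_+^2$ and
$$g(x)=\big(-x_2(x_1+x_2),\ x_2,\ x_1^2\big).$$
Every $\nu\in K_\theta^\circ$ satisfies $\nu_1,\nu_2\le0$ and $|\nu_3|\le C|\nu_1|^{1-\theta}|\nu_2|^\theta$. The residual in item 3 of $(E_\theta)$ is at least $|\nu_2|$, and $(\alpha,(\nu_1,0,0))\in\mathcal F$. Hence $(E_\theta)$ holds.

At $x=(t,t^{1+\theta})$, the point $g(x)$ is within $O(t^{2+\theta})$ of $(t^{2+\theta},t^{1+\theta},t^2)\in K$. So (9) fails, and therefore FJSOSC fails.

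Now let $x\in\Omega$, $t=x_1+x_2\in(0,1]$ and $\varepsilon=\operatorname{dist}(g(x),K)$. Let $y$ be the projection of $g(x)$ onto $K$. From $0\le y_1\le\varepsilon-x_2t$ we get $x_2t\le\varepsilon$, $y_1\le\varepsilon$ and $y_2\le2\varepsilon/t$. Therefore
$$x_1^2\le\varepsilon+|y_3|\le3\varepsilon t^{-\theta},\qquad x_2^2\le\varepsilon.$$
Since $t\ge\|x\|$, this gives $\varepsilon\ge\|x\|^{2+\theta}/4$. So QG holds for $s=2/(2+\theta)$.

*Assumption (A1) cannot be omitted.* Let $1<s<2$, $K=\{y\in\mathbb R^2\mid y_2\ge|y_1|^{2/s}\}$, $\Omega=\mathbb R$ and $g(x)=(x,0)$. Then $\operatorname{dist}(g(x),K)^s/x^2\to1$ as $x\to0$, so QG holds. However, $q(1,0;\cdot)=0$ on $\mathcal C=\mathbb R$, so SOSC fails.

## 7. Concluding remarks

Under (A1) and (A2), the two equivalences of [1] are part of a classification of all radial augmenting functions. When $\liminf_{t\downarrow0}\omega(t)/t$ is finite, only three conditions occur, and each is equivalent to quadratic growth. When it is infinite, the existence of a multiplier is replaced by a rate at which the KKT system can be approximately solved. In that case the converse holds in the three forms of Theorem 5.2(2), and Section 6.3 shows that it cannot hold unconditionally. Nonradial augmenting functions outside the convex type, and nonisolated minimizers, are not covered.
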